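\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\bN}{\mathbf N}
\newcommand{\1}{\mathbf 1}
\newcommand{\Sub}{\operatorname{sub}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Ktr}{K_{\mathrm{trans}}}
\newcommand{\Kat}{K_{\mathrm{attn}}}
\newcommand{\fh}{\widehat f_\lambda}
\newcommand{\cert}{\mathfrak c}

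\title[What a Collision Graph Can Certify]{What a Collision Graph Can Certify:\\ Exact Thresholds for Fresh-Symbol Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guan and Bradic proved that kernel logistic regression classifies strings of unseen symbols when the collision graph, which records token overlaps between training examples, passes one of several tests. We determine how far guarantees of this kind can be improved. We assign each token-symmetric kernel a load $\Lambda$, which compares its dependence on names with its ideal template margin. For every collision graph, the exact threshold on $\Lambda$ is the fractional clique cover number of the subgraph on the test template. Certificates based on degrees, wedges or eigenvalues of an $n$-vertex graph must lose a factor $n^{1/2-o(1)}$, and polynomial-time certificates must lose $n^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$. When the strings themselves are available, the exact threshold is the value of a semidefinite program. The graph threshold is sharp within a factor of four for the frozen ReLU transformer kernel. For that kernel we also construct two samples with the same colored collision graph, one of which generalizes while the other fails at every ridge parameter.
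\end{abstract}

\maketitle

\section{Introduction}

A template task tests whether a model uses the relations between symbols or their names. A classifier trained on instances of $\alpha\beta\alpha\mapsto+1$ and $\alpha\beta\beta\mapsto-1$ should accept XYX even if neither X nor Y occurred in training. Boix-Adser\`a et al.~\cite{Boix} proved that kernel regression with a transformer kernel generalizes in this way when the diversity $\rho$ is large, where $1/\rho$ is the largest probability that a given token is substituted into a template.

Guan and Bradic~\cite{GB} developed a theory for logistic classification with a finer description of the data. Their collision graph has a vertex for each training example, colored by its template, and joins examples that share a substituted token. They bound the distance between the learned score and an ideal template score by five certificates, built from degrees, block averages, wedge counts and spectral quantities. They propose that the geometry of this graph controls whether the ideal margin survives.

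All of these conditions are sufficient, and neither paper proves a converse to them. We ask two questions. What is the weakest condition on the collision graph that guarantees correct classification? How much is lost in passing from the sample to its graph?

\subsection{Our contributions}

Two constants of~\cite{GB} describe the kernel. The diagonal discrepancy $\delta_*$ is the squared length of the part of a feature vector that depends on names, and $1/R_*$ is the hard margin of the ideal template problem. We call $\Lambda=\delta_*R_*^2/4$ the \emph{load} of the kernel. Let $G_a$ be the collision graph among the examples of template $a$, and let $\alpha^*(G_a)$ be its fractional clique cover number.

\medskip\noindent
\textbf{Informal theorem.}
\emph{If $\Lambda<\alpha^*(G_a)$, then fresh strings of template $a$ are classified correctly at every sufficiently small ridge parameter. Conversely, take any colored graph in which template $a$ has no more examples than the opposite class, and any $t>\alpha^*(G_a)$. Some sample with this graph and some token-symmetric kernel with $\Lambda<t$ misclassify those strings at every ridge parameter.}
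\medskip

The threshold is exact for each graph, including its constant (Theorem~\ref{thm:graph}). It does not involve edges between different templates, and the usual graph statistics do not determine it. Two strongly regular graphs with the same parameters can have thresholds $\sqrt n$ and at least $n/(2\log_2n)$. Approximating the threshold within $n^{1-\varepsilon}$ is NP-hard (Corollary~\ref{cor:barriers}).

We deduce this from an exact threshold for each \emph{sample} (Theorem~\ref{thm:sample}). Write each substitution as a wildcard-by-token matrix. The threshold $\kappa_a$ is the inverse squared distance, in operator norm, from the origin to the convex hull of these matrices. With $w$ wildcards, $\kappa_a$ exceeds the graph threshold by at most a factor $w$, and this factor is sharp. For uniform substitutions from $m$ tokens the critical alphabet size is $m=\Lambda w$, although the collision graph remains complete until $m$ is of order $w^2/\log n$. The main tool is a domination theorem: no token-symmetric kernel memorizes names more efficiently than a suitable weighted bag-of-words kernel (Theorem~\ref{thm:domination}).

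The obstruction also occurs for the frozen ReLU transformer kernel, at every attention temperature and positional strength. Every graph $H$ is the collision graph of the positive examples in a sample on which this kernel fails with load below $4\alpha^*(H)$. If $H$ has at least $4\alpha^*(H)+2$ vertices, a second sample from the same task has the same colored graph and succeeds (Theorem~\ref{thm:transformer}).

\subsection{Related work}

\textbf{Fresh-symbol generalization.}
The template model, token symmetry and the template matrix come from~\cite{Boix}. The logistic formulation, the collision graph and the constants $\delta_*,R_*$ come from~\cite{GB}, which is the closest work. The negative results of~\cite{Boix} concern multilayer perceptrons and the copying of unseen tokens, and Lazi\'c et al.~\cite{Lazic} study failures caused by collapsing embeddings. In our counterexamples the features are frozen, the labels are fixed and the template matrix is positive definite, so the ideal template problem is solvable. Li and Webb~\cite{LiWebb} find experimentally that generalization depends jointly on vocabulary size and on associations between roles and tokens. The matrix defining $\kappa_a$ records both.

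\textbf{Symmetric kernels.}
Lavie, Gur-Ari and Ringel~\cite{Lavie} use the symmetric group to study spectra of transformer kernels. The orthogonal decomposition that we use is an analogue of Hoeffding's~\cite{Hoeffding} and is known in the representation theory of the infinite symmetric group~\cite{Lieberman,JT}; we include a proof. Our weights divide each component equally among its variables, as in the Shapley values of Owen~\cite{Owen}. Replacing components by their norms is in the spirit of Herz's majorization principle~\cite{Herz}.

\textbf{Graph parameters.}
Jethava et al.~\cite{Jethava} express the Lov\'asz number $\vartheta$~\cite{Lovasz79} as the least value of a one-class support vector machine over kernels supported on a graph. Our extremal problem is similar. However, token symmetry makes the collision matrix decompose along cliques, which leads to the larger parameter $\alpha^*$. Our constructions use strongly regular graphs of Wallis--Fon-Der-Flaass type~\cite{Wallis,FDF} and Broder's min-hashing~\cite{Broder}.

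\section{Problem setup and bag-of-words domination}\label{sec:setup}

Let $\cV$ be a vocabulary and $\cW$ a wildcard alphabet. Fix templates $z_1,\dots,z_r\in(\cV\cup\cW)^k$, no two of which match a common string, with labels $y_b\in\{-1,+1\}$. Let $W_b$ be the set of wildcards in $z_b$ and $L$ the set of literal tokens in all templates. A \emph{substitution} for $z_b$ is an injection $s:W_b\to\cV\setminus L$, and it produces the string $\Sub(z_b,s)$. Its \emph{substitution matrix} is
\[
 \Pi_s(\omega,t):=\1\{s(\omega)=t\},\qquad \omega\in W_b,\ t\in\cV .
\]

A sample consists of strings $X_i=\Sub(z_{\tau(i)},s_i)$ with labels $Y_i=y_{\tau(i)}$, for $i\in[n]$. It is deterministic unless we say otherwise. Put $I_b=\{i:\tau(i)=b\}$, $n_b=|I_b|$ and $T_i=s_i(W_{\tau(i)})$. The \emph{collision graph} $G$ joins distinct $i,j$ when $T_i\cap T_j\ne\varnothing$, and gives vertex $i$ the color $\tau(i)$. Its restriction to $I_b$ is $G_b$. A string $\Sub(z_b,s)$ is \emph{fresh} if $s$ avoids every $T_i$.

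Let $K$ be a positive semidefinite kernel on $\cV^k$ with RKHS $\cH$ and feature map $\phi$. It is \emph{token-symmetric} if $K(\pi x,\pi x')=K(x,x')$ for every permutation $\pi$ of $\cV$. In that case
\[
 N_{bc}:=K(\Sub(z_b,s),\Sub(z_c,s')),\qquad D_b:=K(\Sub(z_b,s),\Sub(z_b,s))
\]
do not depend on $s$ and $s'$, provided their images are disjoint. We call $K$ \emph{admissible} if it is token-symmetric and $\bN=(N_{bc})$ is positive definite. Define
\[
 \delta_*:=\max_b|D_b-N_{bb}|,\qquad
 R_*^2:=\min\{g^\top\bN^{-1}g:\ y_bg_b\ge1\ \text{for all }b\},\qquad
 \Lambda(K):=\frac{\delta_*R_*^2}{4}.
\]
Rescaling $K$ does not change $\Lambda(K)$. The estimator is
\[
 \fh:=\arg\min_{f\in\cH}\Big\{\frac1n\sum_{i=1}^n\ell(Y_if(X_i))+\frac\lambda2\|f\|^2\Big\},
 \qquad \ell(\xi):=\log(1+e^{-\xi}).
\]

\begin{assumption}[Standing assumptions]
The vocabulary is countably infinite and all kernels are admissible. The test template $a$ has at least one wildcard. A deterministic sample contains an example of template $a$ and an example with label $-y_a$.
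\end{assumption}

An infinite vocabulary means that one kernel is defined for all alphabet sizes, as is true of the transformer kernel. Our substitutions avoid $L$, so we treat collisions between wildcards and leave aside the literal hits also allowed in~\cite{GB}.

A kernel may respond to pairs or larger tuples of shared tokens, with either sign. The first result bounds all such responses by a sum over single tokens.

\begin{theorem}[Bag-of-words domination]\label{thm:domination}
There are a closed subspace $\cH_0\subseteq\cH$, vectors $\psi_1,\dots,\psi_r\in\cH_0$ with Gram matrix $\bN$, and nonnegative vectors $u_b\in\R^{W_b}$ with $\|u_b\|_2^2=D_b-N_{bb}$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item The orthogonal projection of $\phi(\Sub(z_b,s))$ onto $\cH_0$ is $\psi_b$, for every $b$ and $s$.
\item For every $f\in\cH$ there is a nonnegative $v\in\ell^2(\cV)$ with $\|v\|_2\le\operatorname{dist}(f,\cH_0)$ and
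\[
 \big|f(\Sub(z_b,s))-\langle f,\psi_b\rangle\big|\le u_b^\top\Pi_sv\qquad\text{for every }b\text{ and }s .
\]
\end{enumerate}
\end{theorem}

The right side is linear in the weighted bag of words $\Pi_s^\top u_b$. The weights do not depend on $f$, and no factor depending on the length or the number of wildcards is lost.

For a probability vector $\mu$ on $I_a$, and for $0<\lambda\le R_*^{-2}$, put
\[
 P_\mu:=\sum_{i\in I_a}\mu_i\Pi_{s_i},\qquad
 t_\lambda:=\log\frac1{\lambda R_*^2},\qquad
 \Gamma_\lambda:=t_\lambda-\log(2+t_\lambda^2).
\]
Thus $\Gamma_\lambda\sim\log(1/\lambda)$ as $\lambda\to0$. Averaging the domination inequality over $\mu$ gives a margin bound.

\begin{proposition}\label{prop:margin}
Let $\mu$ be a probability vector on $I_a$. Suppose that $\frac12R_*\|P_\mu^\top u_a\|_2\le\theta<1$ and $n\max_i\mu_i\le B$. For every fresh $x$ of template $a$ and every $\lambda\le R_*^{-2}$,
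\[
 y_a\fh(x)\ge(1-\theta)\Gamma_\lambda-\log(2B)
\]
whenever the right side is positive.
\end{proposition}

\section{The Exact Threshold of a Sample}

Define the \emph{matrix diversity} of template $a$ by
\begin{equation}\label{eq:kappa}
 \kappa_a:=\Big(\min_\mu\|P_\mu\|_{\op}^2\Big)^{-1},
\end{equation}
where $\mu$ ranges over probability vectors on $I_a$. Minimizing $\|P_\mu\|_{\op}$ is a semidefinite program of size polynomial in $n$ and $k$.

We call $a$ \emph{non-dominant} if $n_a$ is at most the number of examples with label $-y_a$. This holds for every template of the smaller class, and for all templates if the classes are balanced. The \emph{equality pattern} of a template or string is the partition of its positions by equal symbols. Disjoint templates without literals have distinct equality patterns.

\begin{theorem}[Exact sample threshold]\label{thm:sample}
Let $x$ be any fresh string of template $a$.
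\begin{enumerate}[label=(\roman*)]
\item If $\Lambda(K)<\kappa_a$, then for every $\lambda\le R_*^{-2}$,
\[
 y_a\fh(x)\ge\Big(1-\sqrt{\Lambda(K)/\kappa_a}\Big)\Gamma_\lambda-\log(2n)
\]
whenever the right side is positive. In particular, $y_a\fh(x)>0$ for all sufficiently small $\lambda$.
\item Suppose the templates have distinct equality patterns, and let $t>\kappa_a$. There is a kernel with $\Lambda(K)<t$ for which $y_a\fh(x)<0$ for all sufficiently small $\lambda$, and for every $\lambda>0$ if $a$ is non-dominant. The same kernel has this property for every sample whose substitutions for $z_a$ lie in $\{s_i:i\in I_a\}$.
\end{enumerate}
\end{theorem}

In part (ii), the classifier gives template $a$ the wrong label by default and corrects the training examples by memorizing their tokens. The cheapest such correction costs $\kappa_a/\delta_*$ in squared norm per unit of squared margin. The last sentence of the theorem shows that drawing more examples from the same substitutions does not help.

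Now consider the sampling model of~\cite{Boix,GB}. Examples are independent, template $b$ has probability $p_b>0$, and each template has its own substitution law. Let $P_a:=\E\,\Pi_S$ under the law for template $a$. Let $q_a$ be the probability that two independent substitutions from this law share a token.

\begin{corollary}[Random substitutions]\label{cor:random}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item We have $\|P_a\|_{\op}^2\le\min\{1/\rho,q_a\}$. Let $\eta\in(0,1)$ and suppose that
\[
 \theta:=\sqrt{\Lambda(K)}\,\Big(\|P_a\|_{\op}+\big(1+\sqrt{2\log(1/\eta)}\big)\sqrt{2/(np_a)}\Big)<1 .
\]
With probability at least $1-e^{-np_a/8}-\eta$, all fresh $x$ of template $a$ satisfy
$y_a\fh(x)\ge(1-\theta)\Gamma_\lambda-\log(4/p_a)$
for every $\lambda\le R_*^{-2}$ that makes the right side positive.
\item Suppose the $w$ wildcards of $z_a$ are filled by a uniform injection into $m$ tokens. If $\Lambda(K)<m/w$, then at every sufficiently small fixed $\lambda$, fresh strings of template $a$ are classified correctly with probability tending to one as $n\to\infty$. Conversely, suppose the equality patterns are distinct and $p_a$ is less than the probability of label $-y_a$. For each $t>m/w$ there is a kernel with $\Lambda(K)<t$ that, with probability tending to one, misclassifies these strings for all $\lambda>0$.
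\end{enumerate}
\end{corollary}

\section{Optimal Collision-Graph Certificates}

For a graph $H$, let $\alpha(H)$ be its independence number. Its fractional clique cover number is given by the dual linear programs
\begin{align*}
 \alpha^*(H)&=\min\Big\{\sum_Ct_C:\ t\ge0,\ \sum_{C\ni i}t_C\ge1\ \text{for every vertex }i\Big\}\\
 &=\max\Big\{\sum_ie_i:\ e\ge0,\ \sum_{i\in C}e_i\le1\ \text{for every }C\Big\},
\end{align*}
where $C$ ranges over cliques. We have $\alpha(H)\le\alpha^*(H)$.

\begin{definition}[Graph certificate]
Let $G$ be a colored graph whose colors carry labels. A \emph{realization} of $G$ is a template family with these labels, together with a sample whose collision graph is $G$. A \emph{graph certificate} assigns a number $\cert(G,a)$ to each $G$ and non-dominant color $a$, with the following guarantee. For every realization of $G$ and every kernel with $\Lambda(K)<\cert(G,a)$, at least one $\lambda>0$ classifies the fresh strings of template $a$ correctly.
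\end{definition}

We ask for only one successful $\lambda$, so upper limits on $\cert$ apply however the ridge parameter is tuned. The next result describes the values of $\kappa_a$ compatible with a graph.

\begin{proposition}\label{prop:range}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every realization of $G$ satisfies $\alpha^*(G_a)\le\kappa_a\le\min\{n_a,\ |W_a|\,\alpha(G_a)\}$.
\item Every $G$ has a literal-free realization with $\kappa_a=\alpha^*(G_a)$, and another with $\kappa_a>n_a-2$.
\item For every $w$, there are samples with $|W_a|=w$ and $G_a$ complete for which $\kappa_a$ is arbitrarily close to $w$.
\end{enumerate}
\end{proposition}

\begin{theorem}[The optimal graph certificate]\label{thm:graph}
A function $\cert$ is a graph certificate if and only if $\cert(G,a)\le\alpha^*(G_a)$ for every $G$ and non-dominant $a$. More precisely, if $\Lambda(K)<\alpha^*(G_a)$, then Theorem~\ref{thm:sample}(i) holds with $\alpha^*(G_a)$ in place of $\kappa_a$, whether or not $a$ is non-dominant. If $a$ is non-dominant and $t>\alpha^*(G_a)$, then some realization and some kernel with $\Lambda(K)<t$ satisfy $y_a\fh(x)<0$ for every $\lambda>0$ and every fresh $x$ of template $a$.
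\end{theorem}

Adding examples cannot decrease $\alpha^*(G_a)$. Hence hubs and dense cores do no harm at small ridge parameters if the sample also contains a sufficiently diverse subfamily. Such a subfamily can be difficult to detect.

\begin{corollary}[Limits of simpler certificates]\label{cor:barriers}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $n=4^j$ with $j\ge2$, there are strongly regular graphs $H_1,H_2$ on $n$ vertices, with the same parameters, such that
\[
 \alpha^*(H_1)=\sqrt n,\qquad \alpha^*(H_2)\ge\frac{n}{2\log_2n}.
\]
A graph certificate that depends only on color-block densities, on the degree and codegree distributions, on wedge and triangle counts, and on the adjacency spectrum therefore falls short of the optimum by a factor at least $\sqrt n/(2\log_2n)$ on some graph with $n_a=n$.
\item Unless $\mathrm P=\mathrm{NP}$, there is no $\varepsilon>0$ and polynomial-time graph certificate that always satisfies $\cert(G,a)\ge\alpha^*(G_a)/n_a^{1-\varepsilon}$.
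\end{enumerate}
\end{corollary}

\begin{remark}[Loss under uniform substitutions]
In the setting of Corollary~\ref{cor:random}(ii), two substitutions have disjoint images with probability $\binom{m-w}{w}/\binom mw\le e^{-w^2/m}$. If $m\le w^2/(3\log n)$, then $G_a$ is complete with probability at least $1-1/n$. No graph certificate then exceeds $1$. Yet Corollary~\ref{cor:random}(i) gives correct classification for loads of order $\min\{m/w,np_a\}$.
\end{remark}

\section{Sharpness for the Frozen Transformer Kernel}

We recall the limiting kernel of the one-layer transformer in~\cite{GB}. Fix an inverse temperature $\beta\ge0$ and a positional strength $\gamma\ge0$. Strings end in a common CLS token. For strings $x,x'$, let $C_{xx'}$ be the $k\times k$ matrix with entries $\1\{x_p=x'_{p'}\}+\gamma^2\1\{p=p'\}$. Then
\[
 \Kat(x,x')=\E\big[\operatorname{softmax}(\beta g)^\top C_{xx'}\operatorname{softmax}(\beta g')\big],\qquad
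 \begin{pmatrix}g\\g'\end{pmatrix}\sim\mathcal N\left(0,(1+\gamma^2)\begin{pmatrix}C_{xx}&C_{xx'}\\C_{x'x}&C_{x'x'}\end{pmatrix}\right).
\]
With ReLU activation, $\Ktr(x,x')=\E[\max(\zeta_x,0)\max(\zeta_{x'},0)]$, where $\zeta$ is a centered Gaussian process with covariance $\Kat$. This kernel is positive semidefinite and token-symmetric on $\cV^k$.

\begin{theorem}[Same graph, opposite predictions]\label{thm:transformer}
Fix $\beta,\gamma\ge0$ and a graph $H$ on $n_+\ge1$ vertices. There are templates $z_+,z_-$, labeled $+1,-1$, for which $\Ktr$ is admissible and
\[
 \Lambda(\Ktr)<4\alpha^*(H).
\]
There are also two samples from these templates with the same colored collision graph, consisting of $H$ on the positive examples and isolated negative examples, such that every fresh $x$ of template $z_+$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item On the first sample, $\fh(x)<0$ for every $\lambda>0$.
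\item On the second sample, $\fh(x)>0$ for all sufficiently small $\lambda$, provided $n_+\ge4\alpha^*(H)+2$.
\end{enumerate}
\end{theorem}

Thus specializing to the transformer kernel improves the threshold $\alpha^*(H)$ by at most a factor of four, for every $H$. Taking $H$ to be the complete graph on six vertices shows that the task, the kernel and the colored collision graph together do not determine the prediction.

\section{Discussion}

The collision graph supports an optimal sufficient condition, $\Lambda<\alpha^*(G_a)$. With a bounded number of wildcards, this threshold is within a constant factor of both the independence number and the sample threshold. With many wildcards, the graph threshold is hard to compute and can be far too conservative. The matrix diversity $\kappa_a$ is always at least as large and is given by a semidefinite program.

These results have several limitations. First, the thresholds are worst-case over kernels of a given load, and a particular kernel may succeed beyond them. Second, our graph lower bounds concern the unweighted graph. Some certificates in~\cite{GB} also read kernel values on the edges, and a rule that reads the whole Gram matrix can compute the classifier itself. Third, our positive results require an explicitly small ridge parameter, while the bounds of~\cite{GB} apply at any prescribed one and allow literal hits and test collisions. Finally, Theorem~\ref{thm:transformer} uses long strings, and we do not bound their length. The optimal certificate at a prescribed ridge parameter, and the transformer threshold at a fixed length, remain open.

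\appendix

\section{Proof machinery for the positive results}

\begin{proof}[Proof of Theorem~\ref{thm:domination}]
By token symmetry, each permutation $\pi$ of $\cV$ induces a unitary $U_\pi$ on $\cH$ with $U_\pi\phi(x)=\phi(\pi x)$. For finite $T\subseteq\cV\setminus L$, let $\mathfrak S_T$ be the group of permutations fixing $L\cup T$ pointwise. Let $E_T$ be the orthogonal projection onto the vectors fixed by $\mathfrak S_T$, and let $\cH_0$ be the range of $E_\varnothing$.

\emph{Step 1: computing $E_T$.}
A \emph{$T$-renaming sequence} for a string $x$ is a sequence $x^1,x^2,\dots$ obtained by injectively replacing the tokens of $x$ outside $L\cup T$ by tokens outside $L\cup T$, using disjoint sets of replacements for different indices. We claim that $\phi(x^j)\to E_T\phi(x)$ weakly.

For a fixed string $x'$, the replacements eventually avoid $x'$. Token symmetry then makes $K(x^j,x')$ constant, with a value that does not depend on the sequence. The norms $\|\phi(x^j)\|$ are equal, so a weak limit $h$ exists and does not depend on the sequence. For $\pi\in\mathfrak S_T$, the strings $\pi x^j$ form another $T$-renaming sequence, so $U_\pi h=h$. Each $x^j$ lies in the $\mathfrak S_T$-orbit of $x$, so $E_T\phi(x^j)=E_T\phi(x)$. Therefore $h=E_Th=E_T\phi(x)$.

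\emph{Step 2: orthogonal components.}
Given finite $S,T\subseteq\cV\setminus L$, choose a $T$-renaming sequence for $x$ whose replacements also avoid $S$. An $S$-renaming sequence for $x^j$ is then an $(S\cap T)$-renaming sequence for $x$. By Step 1, $E_S\phi(x^j)=E_{S\cap T}\phi(x)$. Taking weak limits gives
\[
 E_SE_T=E_{S\cap T}.
\]
In particular these projections commute, and
\[
 Q_T:=E_T\prod_{t\in T}(I-E_{T\setminus\{t\}})=\sum_{S\subseteq T}(-1)^{|T\setminus S|}E_S
\]
is an orthogonal projection. If $t\in T\setminus S$, then $(I-E_{T\setminus\{t\}})E_TE_S=0$, so $Q_TQ_S=0$. Thus the $Q_T$ are mutually orthogonal. M\"obius inversion gives $E_T=\sum_{S\subseteq T}Q_S$.

Let $x=\Sub(z_b,s)$ and put $\psi_b=E_\varnothing\phi(x)$. The group $\mathfrak S_\varnothing$ acts transitively on the substitutions for $z_b$, so $\psi_b$ does not depend on $s$. This proves (i). Step 1 gives $\langle\psi_b,\psi_c\rangle=\langle\psi_b,\phi(\Sub(z_c,s'))\rangle=N_{bc}$. Since $E_{s(W_b)}\phi(x)=\phi(x)$,
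\[
 \phi(x)=\psi_b+\sum_{\varnothing\ne A\subseteq W_b}Q_{s(A)}\phi(x).
\]
The numbers $e_A:=\|Q_{s(A)}\phi(x)\|$ do not depend on $s$, because $U_\pi Q_TU_\pi^{-1}=Q_{\pi T}$ for $\pi\in\mathfrak S_\varnothing$. By orthogonality, $\sum_{A\ne\varnothing}e_A^2=D_b-N_{bb}$.

\emph{Step 3: passing to single tokens.}
Define nonnegative vectors by
\[
 u_b(\omega)^2:=\sum_{A\ni\omega}\frac{e_A^2}{|A|},\qquad
 v(t)^2:=\sum_{T\ni t}\frac{\|Q_Tf\|^2}{|T|},
\]
with $v=0$ on $L$. Then $\|u_b\|_2^2=D_b-N_{bb}$ and $\|v\|_2^2=\sum_{T\ne\varnothing}\|Q_Tf\|^2\le\|f-E_\varnothing f\|^2$. Finally,
\[
 |f(x)-\langle f,\psi_b\rangle|
 \le\sum_{A\ne\varnothing}e_A\|Q_{s(A)}f\|
 =\sum_{\omega\in W_b}\sum_{A\ni\omega}\frac{e_A\|Q_{s(A)}f\|}{|A|}
 \le\sum_{\omega\in W_b}u_b(\omega)\,v(s(\omega)).
\]
The last step uses Cauchy--Schwarz and the injectivity of $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
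Let $g_*$ attain $R_*^2$ and put $f_0=\sum_b(\bN^{-1}g_*)_b\psi_b\in\cH_0$. Then $\|f_0\|=R_*$, and $Y_if_0(X_i)\ge1$ for every $i$ by Theorem~\ref{thm:domination}(i). Write $f=\fh$ and $\xi_i=Y_if(X_i)$, and define $\Gamma$ by
\[
 \ell(\Gamma)=\frac1n\sum_i\ell(\xi_i).
\]
Comparing the objective at $f$ and at $0$ gives $\Gamma\ge0$. Comparing it at $f$ and at $t_\lambda f_0$ gives
\[
 \tfrac12e^{-\Gamma}\le\ell(\Gamma)\le\ell(t_\lambda)+\tfrac12\lambda R_*^2t_\lambda^2\le e^{-t_\lambda}\big(1+\tfrac12t_\lambda^2\big).
\]
Hence $\Gamma\ge\Gamma_\lambda$.

The functions with empirical loss at most $\ell(\Gamma)$ form a convex set that contains $\Gamma f_0$. Its element of least norm is $f$. Therefore $\langle f,\Gamma f_0-f\rangle\ge0$, which is equivalent to $\|f-\Gamma f_0/2\|\le\Gamma R_*/2$. It follows that
\[
 \operatorname{dist}(f,\cH_0)\le\Gamma R_*/2 .
\]
By the representer theorem, $f$ is a linear combination of the $\phi(X_i)$. For fresh $x$ we have $K(X_i,x)=N_{\tau(i)a}=\langle\phi(X_i),\psi_a\rangle$, so $f(x)=\langle f,\psi_a\rangle$. Averaging Theorem~\ref{thm:domination}(ii) over $\mu$ gives
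\[
 y_af(x)\ge\bar\xi-u_a^\top P_\mu v\ge\bar\xi-\theta\Gamma,\qquad \bar\xi:=\sum_{i\in I_a}\mu_i\xi_i .
\]
By convexity, $\ell(\bar\xi)\le\sum_i\mu_i\ell(\xi_i)\le B\ell(\Gamma)\le Be^{-\Gamma}$. If the claimed lower bound is positive, then $Be^{-\Gamma}\le1$. Since $e^z-1\le2z$ on $[0,1]$, we obtain $e^{-\bar\xi}\le2Be^{-\Gamma}$. Thus $y_af(x)\ge(1-\theta)\Gamma-\log(2B)$, and $\Gamma\ge\Gamma_\lambda$ completes the proof.
\end{proof}

\section{Proof machinery for the sample threshold}

The following lemma supplies every failure statement in the paper. Write $A=I_a$ and $O=\{j:Y_j=-y_a\}$.

\begin{lemma}[Failure criterion]\label{lem:failure}
Let $x$ be a string, let $\nu,\varrho,\sigma>0$, and let $d,D\ge0$. Suppose that:
\begin{enumerate}[label=(F\arabic*)]
\item for $l\notin A\cup O$, the function $K(X_l,\cdot)$ vanishes at $x$ and at every $X_i$ with $i\in A\cup O$;
\item $K(x,X_i)=\nu$ and $K(x,X_j)=K(X_i,X_j)=\varrho\nu$ for $i\in A$ and $j\in O$;
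\item $\sum_{i,i'\in A}\mu_i\mu_{i'}K(X_i,X_{i'})\ge\nu+\sigma$ for every probability vector $\mu$ on $A$;
\item $K(X_j,X_{j'})\le\varrho^2\nu+d+D\,\1\{j=j'\}$ for $j,j'\in O$;
\item $\bar d:=d+D/|O|<\varrho\sigma$.
\end{enumerate}
Then $y_a\fh(x)<0$ for all sufficiently small $\lambda$. If $|A|\le\varrho|O|$, this holds for every $\lambda>0$.
\end{lemma}

\begin{proof}
We may assume $y_a=1$. Put $c(\xi)=1/(1+e^\xi)$, $\xi_i=Y_i\fh(X_i)$ and $c_i=c(\xi_i)\in(0,1)$. The first-order condition is
\[
 \lambda\fh=\frac1n\sum_ic_iY_i\phi(X_i).
\]
Let $C_A=\frac1n\sum_{i\in A}c_i$, $C_O=\frac1n\sum_{j\in O}c_j$ and $z=C_O/\lambda>0$. By (F1) and (F2), $\lambda\fh(x)=\nu(C_A-\varrho C_O)$. Suppose $\fh(x)\ge0$, so that $C_A\ge\varrho C_O$.

Apply (F3) with $\mu_i=c_i/(nC_A)$. This gives
\[
 \lambda\sum_{i\in A}\mu_i\xi_i\ge(\nu+\sigma)C_A-\varrho\nu C_O\ge\varrho\sigma C_O .
\]
We have $c_i\xi_i=c_i\log((1-c_i)/c_i)$, and $p\mapsto p\log((1-p)/p)$ is concave on $(0,1)$. With $\bar c=nC_A/|A|$, Jensen's inequality yields $\sum_{i\in A}\mu_i\xi_i\le\log((1-\bar c)/\bar c)$. Hence
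\begin{equation}\label{eq:CA}
 nC_A\le|A|\,c(\varrho\sigma z).
\end{equation}

Choose $j\in O$ with the smallest $c_j$, so that $c_j\le nC_O/|O|$. By (F4),
\[
 \lambda\xi_j\le(\varrho^2\nu+d)C_O+\frac{Dc_j}{n}-\varrho\nu C_A\le\bar d\,C_O .
\]
Since $c$ is decreasing,
\begin{equation}\label{eq:CO}
 nC_O\ge|O|\,c_j\ge|O|\,c(\bar dz).
\end{equation}
Combining \eqref{eq:CA}, \eqref{eq:CO} and $C_A\ge\varrho C_O$ gives
\[
 \varrho|O|\,c(\bar dz)\le|A|\,c(\varrho\sigma z).
\]
If $|A|\le\varrho|O|$, this contradicts (F5). In general, $c(\varrho\sigma z)/c(\bar dz)\to0$ as $z\to\infty$, so the inequality forces $z\le z_0$ for some $z_0>0$ independent of $\lambda$. Then \eqref{eq:CO} gives $\lambda=C_O/z\ge|O|\,c(\bar dz_0)/(nz_0)$, which excludes all small $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
For (i), let $\mu$ attain the minimum in \eqref{eq:kappa}. Since $\|u_a\|_2^2\le\delta_*$, Proposition~\ref{prop:margin} applies with $\theta=\sqrt{\Lambda(K)/\kappa_a}$ and $B=n$.

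For (ii), we first choose weights on the wildcards. Let $\Sigma$ range over positive semidefinite $W_a\times W_a$ matrices of trace one. The function $\operatorname{tr}(\Sigma P_\mu P_\mu^\top)$ is convex in $\mu$ and linear in $\Sigma$, and its maximum over $\Sigma$ is $\|P_\mu\|_{\op}^2$. By the minimax theorem, a single $\Sigma$ makes it at least $1/\kappa_a$ for every $\mu$. Put $u(\omega)=\sqrt{\Sigma_{\omega\omega}}$. Then $\|u\|_2=1$ and $\Sigma_{\omega\omega'}\le u(\omega)u(\omega')$. The entries of $P_\mu P_\mu^\top$ are nonnegative, so
\begin{equation}\label{eq:u}
 \|P_\mu^\top u\|_2^2\ge1/\kappa_a\qquad\text{for every }\mu .
\end{equation}

Take $\nu>0$ and $0<\epsilon<d<1/\kappa_a$. With $e_0,\dots,e_r$ an orthonormal basis of $\R^{r+1}$, define
\[
 \chi_b:=\begin{cases}\sqrt\nu\,e_b,&y_b=y_a,\\ \sqrt\nu\,e_a+\sqrt{d-\epsilon}\,e_0+\sqrt\epsilon\,e_b,&y_b=-y_a.\end{cases}
\]
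We define features in $\R^{r+1}\oplus\ell^2(\cV)$ by equality pattern.
\begin{itemize}
\item A string with the pattern of $z_a$ has feature $\chi_a\oplus\sum_\omega u(\omega)\1_{t_\omega}$, where $t_\omega$ is its token in the positions of $\omega$.
\item A string with the pattern of $z_b$, for $b\ne a$, has feature $\chi_b\oplus0$.
\item Every other string has feature $0$.
\end{itemize}
The resulting kernel is token-symmetric. Its template matrix is the Gram matrix of the linearly independent vectors $\chi_b$, so it is admissible, and $\delta_*=\|u\|_2^2=1$. The vector
\[
 y_a\Big(\nu^{-1/2}\sum_{b:\,y_b=y_a}e_b-2(d-\epsilon)^{-1/2}e_0\Big)
\]
has inner product $y_b$ with each $\chi_b$. Its squared norm is therefore at least $y^\top\bN^{-1}y\ge R_*^2$, and
\[
 \Lambda(K)\le\frac r{4\nu}+\frac1{d-\epsilon}.
\]
This is less than $t$ when $\nu$ is large, $\epsilon$ is small and $d$ is close to $1/\kappa_a$.

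Now apply Lemma~\ref{lem:failure} with $\varrho=1$, $D=0$ and $\sigma=1/\kappa_a$. Condition (F3) is \eqref{eq:u}, and the other conditions follow from the definition of the features. Inequality \eqref{eq:u} persists when substitutions are deleted or repeated, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
(i) The rows of $P_a$ sum to $1$ and its columns sum to at most $1/\rho$. The Schur test gives $\|P_a\|_{\op}^2\le1/\rho$. For independent substitutions $S,S'$ we have $P_aP_a^\top=\E\,\Pi_S\Pi_{S'}^\top$. The matrix $\Pi_S\Pi_{S'}^\top$ has norm at most $1$ and vanishes when the images are disjoint. Hence $\|P_a\|_{\op}^2\le q_a$.

By the Chernoff bound, $n_a\ge np_a/2$ with probability at least $1-e^{-np_a/8}$. Condition on such a template assignment and let $\mu$ be uniform on $I_a$. The vectors $\Pi_{s_i}^\top u_a$ are independent, with mean $P_a^\top u_a$ and norm at most $\sqrt{\delta_*}$. Thus $\|(P_\mu-P_a)^\top u_a\|_2$ has mean at most $\sqrt{\delta_*/n_a}$, and replacing one example changes it by at most $2\sqrt{\delta_*}/n_a$. By the bounded differences inequality, it is at most $(1+\sqrt{2\log(1/\eta)})\sqrt{\delta_*/n_a}$ with probability at least $1-\eta$. Apply Proposition~\ref{prop:margin} with $B=2/p_a$.

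(ii) The nonzero part of $P_a$ is the $w\times m$ matrix with all entries $1/m$, so $\|P_a\|_{\op}^2=w/m$. The positive statement follows from (i) with $\eta=1/n$. For the converse, consider a sample that lists all substitutions for $z_a$ from the $m$ tokens. Testing on constant unit vectors gives $\|P_\mu\|_{\op}\ge\sqrt{w/m}$ for every $\mu$, so $\kappa_a\le m/w$. Take the kernel given by Theorem~\ref{thm:sample}(ii) for this sample. In a random sample, $a$ is present and non-dominant with probability tending to one, and the last assertion of that theorem applies.
\end{proof}

\section{Proof machinery for the graph threshold}\label{app:graph}

We use two constructions. A token is \emph{private} if it is substituted for only one wildcard in only one example.

\emph{Clique lists.} Clearing denominators in a rational optimal fractional clique cover of $H$ gives cliques $C_1,\dots,C_M$ and an integer $q$, with $M/q=\alpha^*(H)$, such that each vertex lies in at least $q$ of them. After deleting vertices from cliques, each vertex lies in exactly $q$. Put $J_i=\{l:i\in C_l\}$. For a probability vector $\mu$ on the vertices, $\sum_l\mu(C_l)=q$, so Cauchy--Schwarz gives
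\begin{equation}\label{eq:cliques}
 \frac1q\sum_{i,j}\mu_i\mu_j|J_i\cap J_j|=\frac1q\sum_{l=1}^M\mu(C_l)^2\ge\frac qM=\frac1{\alpha^*(H)}.
\end{equation}

\emph{Edge layers.} The edge layer of a graph uses one wildcard for each edge. At that wildcard, the two endpoints receive a common token used nowhere else, and all other examples receive private tokens. This creates exactly the edges of the graph. Suppose all remaining wildcards receive private tokens and $\mu$ is uniform on $I_a$. Then $P_\mu P_\mu^\top$ is diagonal, with entries at most $(n_a+2)/n_a^2$. Hence
\begin{equation}\label{eq:edge}
 \kappa_a\ge\frac{n_a^2}{n_a+2}>n_a-2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
(i) Normalize an optimal solution of the maximization defining $\alpha^*(G_a)$. The resulting probability vector $\mu$ gives every clique mass at most $1/\alpha^*(G_a)$. The examples that use a given token form a clique, so each column of $P_\mu$ sums to at most $1/\alpha^*(G_a)$. Each row sums to $1$. The Schur test gives $\kappa_a\ge\alpha^*(G_a)$.

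For any $\mu$, the diagonal entries of $P_\mu P_\mu^\top$ are at least $\sum_i\mu_i^2\ge1/n_a$, so $\kappa_a\le n_a$. Let $\mathsf A$ be the adjacency matrix of $G_a$. The Motzkin--Straus theorem~\cite{MS} states that the minimum of $\mu^\top(I+\mathsf A)\mu$ over probability vectors is $1/\alpha(G_a)$. Therefore
\[
 |W_a|\,\|P_\mu\|_{\op}^2\ge\|P_\mu^\top\1\|_2^2=\sum_{i,j\in I_a}\mu_i\mu_j|T_i\cap T_j|\ge\mu^\top(I+\mathsf A)\mu\ge\frac1{\alpha(G_a)}.
\]

(ii) For large $w$, use the templates $z_b=\omega_1^{\,b}\,\omega_2^{\,r+1-b}\,\omega_3\cdots\omega_w$, where powers denote repetition. Their equality patterns are distinct. The edge layer of $G$, with private tokens elsewhere, gives $\kappa_a>n_a-2$ by \eqref{eq:edge}.

For the other realization, keep the edge layer and take a clique list of $G_a$. Introduce one new token for each $l\in[M]$ and reserve $q$ further wildcards. In example $i\in I_a$, fill these wildcards with the tokens indexed by $J_i$, in any order. Use private tokens elsewhere. The collision graph is still $G$. Let $u$ equal $q^{-1/2}$ on the reserved wildcards and $0$ on the others. Then $\|P_\mu^\top u\|_2^2$ is the left side of \eqref{eq:cliques}. Thus $\kappa_a\le\alpha^*(G_a)$, and (i) gives equality.

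(iii) Let $w$ divide $n_a$. Use one common token in all examples of template $a$, placing it at each wildcard in exactly $n_a/w$ of them. Make all other tokens private. For uniform $\mu$,
\[
 P_\mu P_\mu^\top=\frac1{w^2}\1\1^\top+\frac{w-1}{wn_a}I .
\]
Hence $(1/w+1/n_a)^{-1}\le\kappa_a\le w$, where the upper bound comes from (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
The positive statement follows from Theorem~\ref{thm:sample}(i) and Proposition~\ref{prop:range}(i). For the negative statement, apply Theorem~\ref{thm:sample}(ii) to the literal-free realization with $\kappa_a=\alpha^*(G_a)$. Taking $t=\cert(G,a)$ shows that no graph certificate exceeds $\alpha^*(G_a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barriers}]
(i) The vertices are the pairs $(g,h)\in\mathbb F_2^j\times\mathbb F_2^j$. Choose symmetric signs $\epsilon(h,h')$ with $\epsilon(h,h)=1$, and set
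\[
 \mathsf B_{(g,h),(g',h')}:=\epsilon(h,h')\,(-1)^{\langle g+g',\,h+h'\rangle}.
\]
Join two vertices when this entry is $-1$. Summing first over $g'$ shows that every row of $\mathsf B$ sums to $\sqrt n$. In the entry of $\mathsf B^2$ indexed by $(g,h)$ and $(g',h')$, the sum over the first coordinate of the intermediate vertex vanishes unless $h=h'$. If $h=h'$, the entry is $\sqrt n\sum_{h''}(-1)^{\langle g+g',h+h''\rangle}=n\1\{g=g'\}$. Thus $\mathsf B^2=nI$, and the adjacency matrix $\mathsf A=(\1\1^\top-\mathsf B)/2$ satisfies
\[
 \mathsf A^2=\frac n4I+\frac{n-2\sqrt n}{4}\1\1^\top .
\]
For every choice of signs, the graph therefore has degree $(n-\sqrt n)/2$, and any two distinct vertices have $(n-2\sqrt n)/4$ common neighbors. These parameters determine all the statistics listed in the statement.

The sets with fixed $h$ are independent sets of size $\sqrt n$. Let $H_1$ be the graph with $\epsilon(h,h')=-1$ for all $h\ne h'$. The $\sqrt n$ sets with fixed $g$ are cliques that cover $H_1$, so $\alpha^*(H_1)=\sqrt n$.

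Now choose the signs for unordered pairs $h\ne h'$ independently and uniformly. The vertices of a clique have distinct second coordinates. A given set of $t$ such vertices is a clique with probability $2^{-t(t-1)/2}$. For $t=2\log_2n+1$, the expected number of $t$-cliques is at most $\binom ntn^{-t}<1$. Some choice of signs therefore gives a graph $H_2$ whose cliques have size at most $2\log_2n$, and $\alpha^*(H_2)\ge n/(2\log_2n)$.

Add $n$ isolated vertices with the opposite label to each graph. A certificate of the stated kind takes the same value on both. By Theorem~\ref{thm:graph}, this value is at most $\sqrt n$.

(ii) Let $H$ have $n$ vertices, and let $\chi(\overline H)$ be the chromatic number of its complement. Lov\'asz~\cite{Lovasz75} proved that $\alpha^*(H)\le\chi(\overline H)\le(1+\log n)\alpha^*(H)$. Add $n$ isolated vertices with the opposite label and evaluate the proposed certificate. By Theorem~\ref{thm:graph}, its value satisfies
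\[
 \cert\le\chi(\overline H)\le(1+\log n)\,n^{1-\varepsilon}\,\cert .
\]
For large $n$ this approximates the chromatic number within $n^{1-\varepsilon/2}$. Zuckerman~\cite{Zuckerman} proved that this is NP-hard for every $\varepsilon>0$.
\end{proof}

\section{The transformer kernel on long strings}

Call two strings $x,x'$ \emph{aligned} if neither repeats a token and $x_p=x'_{p'}$ implies $p=p'$.

\begin{lemma}\label{lem:limit}
Fix $\beta,\gamma\ge0$. There are a constant $A_1>0$ and a continuous, convex, increasing function $F$ on $[0,1]$ with
\begin{equation}\label{eq:F}
 F(0)\ge1/\pi,\qquad F(1)=1,\qquad 0<F(1)-F(0)\le\tfrac32F'(0),
\end{equation}
such that the following holds. If aligned pairs $x,x'$ have length $k\to\infty$ and their fraction of agreeing positions tends to $h$, then $(2k/A_1)\Ktr(x,x')\to F(h)$.
\end{lemma}

\begin{proof}
For aligned strings, $C_{xx}=C_{x'x'}=(1+\gamma^2)I$, and $C_{xx'}$ is diagonal with entries $C_p=\gamma^2+\1\{x_p=x'_p\}$. The Gaussian pairs $(g_p,g'_p)$ are therefore independent over $p$. Let $V_p=e^{\beta g_p}/\E e^{\beta g_p}$ and define $V'_p$ in the same way. Then $\E V_pV'_p=e^{\beta^2(1+\gamma^2)C_p}$, and
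\[
 k\Kat(x,x')=\E\frac U{ZZ'},\qquad
 U=\frac1k\sum_pC_pV_pV'_p,\quad Z=\frac1k\sum_pV_p,\quad Z'=\frac1k\sum_pV'_p .
\]
Put $A_1=(1+\gamma^2)e^{\beta^2(1+\gamma^2)^2}$ and $A_0=\gamma^2e^{\beta^2(1+\gamma^2)\gamma^2}$. By Chebyshev's inequality, $U\to hA_1+(1-h)A_0$ and $Z,Z'\to1$ in probability. Lognormal variables have moments of all positive and negative orders, so Jensen's inequality bounds $\E U^6$, $\E Z^{-6}$ and $\E Z'^{-6}$ uniformly in $k$. By H\"older's inequality, $U/(ZZ')$ is bounded in $L^2$ and hence uniformly integrable. Therefore
\[
 k\Kat(x,x')\to hA_1+(1-h)A_0 .
\]
Taking $x'=x$ gives $k\Kat(x,x)\to A_1$.

For centered jointly Gaussian variables with common variance $v$ and correlation $c$, the expected product of their positive parts is $vJ(c)/2$, where
\[
 J(c)=\frac{\sqrt{1-c^2}+(\pi-\arccos c)\,c}{\pi};
\]
see~\cite{ChoSaul}. The stated limit thus holds with $F(h)=J(c_0+(1-c_0)h)$ and $c_0=A_0/A_1\in[0,1)$.

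We have $J(0)=1/\pi$ and $J(1)=1$. On $[0,1]$, the derivative $J'(c)=1-(\arccos c)/\pi$ is convex and increases from $1/2$ to $1$. Hence $F$ is convex and strictly increasing, and
\[
 F(1)-F(0)=\int_{c_0}^1J'(c)\,dc\le(1-c_0)\frac{J'(c_0)+1}{2}\le\frac32(1-c_0)J'(c_0)=\frac32F'(0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transformer}]
We work with $K=(2k/A_1)\Ktr$. This rescales $\lambda$ and leaves $\Lambda$ unchanged. Put
\[
 \sigma_0:=\frac{F'(0)}{2\alpha^*(H)},\qquad d_0:=\frac9{10}\sigma_0 .
\]
Convexity gives $F(1)-F(0)\ge F'(0)>d_0$, so there is $h_0\in(0,1)$ with $F(h_0)=F(0)+d_0$. Fix an integer $n_->\max\{2n_+,10/\sigma_0\}$. These choices do not depend on $k$, which we now let grow.

\emph{The templates.} Both templates end in CLS, and they begin with different literals, so they are disjoint. The other $k-2$ positions of $z_+$ are distinct wildcards. In $z_-$, exactly $\lfloor h_0k\rfloor$ of these positions are distinct new literals, and the rest are distinct wildcards. Lemma~\ref{lem:limit} gives
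\[
 \bN\to\begin{pmatrix}F(0)&F(0)\\F(0)&F(0)+d_0\end{pmatrix},\qquad D_+,D_-\to1,\qquad\delta_*\to1-F(0).
\]
The limiting matrix is positive definite, so $K$ is admissible for large $k$. Moreover, $R_*^2\le y^\top\bN^{-1}y\to1/F(0)+4/d_0$. By \eqref{eq:F} and $\alpha^*(H)\ge1$,
\[
 \limsup_{k\to\infty}\Lambda(K)\le\frac{1-F(0)}{d_0}+\frac{1-F(0)}{4F(0)}\le\frac{10}3\alpha^*(H)+\frac{\pi-1}4<4\alpha^*(H).
\]

\emph{The second sample.} Take $n_-$ negative examples with private tokens. On the $n_+$ positive examples, use the edge layer of $H$ and private tokens elsewhere. By \eqref{eq:edge}, $\kappa_+>n_+-2$. If $n_+\ge4\alpha^*(H)+2$, then $\kappa_+>\Lambda(K)$ for large $k$. Theorem~\ref{thm:sample}(i) proves (ii).

\emph{The first sample.} Keep the negative examples and the edge layer. Take a clique list of $H$, with sets $J_i\subseteq[M]$ of size $q$. Distribute the remaining wildcard positions of $z_+$ as evenly as possible among the $M!$ orderings of $[M]$. At a position $p$ assigned to an ordering, give example $i$ the token $t_{p,l}$, where $l$ is the first element of $J_i$ in that ordering. The tokens $t_{p,l}$ are new and distinct.

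Two examples that share $t_{p,l}$ both lie in $C_l$, so the collision graph is unchanged. Each token is used at only one position, so all pairs of examples are aligned. The sets $J_i$ and $J_j$ have the same first element exactly when the first element of their union lies in their intersection. Hence the fraction of positions at which positive examples $i$ and $j$ agree tends to
\[
 h_{ij}=\frac{|J_i\cap J_j|}{|J_i\cup J_j|}\ge\frac{|J_i\cap J_j|}{2q}.
\]
By convexity of $F$ and \eqref{eq:cliques}, every probability vector $\mu$ on the positive examples satisfies
\begin{equation}\label{eq:limitF3}
 \sum_{i,j}\mu_i\mu_j\big(F(h_{ij})-F(0)\big)\ge\frac{F'(0)}{2q}\sum_{i,j}\mu_i\mu_j|J_i\cap J_j|\ge\sigma_0 .
\end{equation}

Apply Lemma~\ref{lem:failure} with
\begin{gather*}
 \nu=N_{++},\qquad\varrho=N_{+-}/N_{++},\qquad d=N_{--}-\varrho^2\nu,\qquad D=D_--N_{--},\\
 \sigma=\min_\mu\sum_{i,j\in I_+}\mu_i\mu_jK(X_i,X_j)-\nu .
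\end{gather*}
Condition (F1) is vacuous. Conditions (F2) and (F4) hold because $x$ is fresh and the negative examples are isolated. Condition (F3) holds by the definition of $\sigma$.

As $k\to\infty$, we have $\nu\to F(0)$, $\varrho\to1$, $d\to d_0$ and $D\to1-F(h_0)\in(0,1)$. The Gram matrix has fixed size and converges entrywise, so \eqref{eq:limitF3} gives $\liminf\sigma\ge\sigma_0$. Since $d_0+1/n_-<\sigma_0$ and $n_->2n_+$, both (F5) and $n_+\le\varrho n_-$ hold for large $k$. None of these conditions involves $\lambda$. For any such $k$, the lemma gives $\fh(x)<0$ for every $\lambda>0$, which proves (i).
\end{proof}

\end{document}
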